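\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\spnewtheorem{Algorithm}{Algorithm}{\bfseries}{\rmfamily}

\newcommand{\entry}{\mathit{entry}}
\newcommand{\exit}{\mathit{exit}}
\newcommand{\inside}{\mathit{inside}}
\newcommand{\vstart}{\mathtt{start}}
\newcommand{\vstop}{\mathtt{stop}}

\title{A Short Proof that Control Flow Graphs of Structured Programs Have DAG-width at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Biedl, Fischmeister and Kumar proved that the control flow graph of a structured (goto-free) program has DAG-width at most three, that three is best possible, and that a decomposition of linear size can be computed from the program in linear time. We give a shorter proof of all three statements, in the same model of programs. The decomposition consists of one directed path per loop, which visits the exit of the loop and then its statements in the order in which they are written. Apart from a single sink it is a tree. Both bounds are derived directly from the definition of DAG-width, without dominators or graph searching games.
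\end{abstract}

\section{Introduction}

In software model checking one asks whether the executions of a program meet a specification. If the specification is a $\mu$-calculus formula, the question turns into a parity game on a graph that inherits its shape from the \emph{control-flow graph} of the program. This is one reason to study how control-flow graphs decompose.

Thorup~\cite{Thorup} bounded the treewidth of these graphs by a small constant for structured (goto-free) programs, and Obdr\v{z}\'alek~\cite{Obd} showed how to exploit bounded treewidth in model checking. The \emph{DAG-width}~\cite{BDHKO} is a related measure that takes the directions of edges into account. Fearnley and Schewe~\cite{FS} solve parity games in a time that depends on both the width and the number of arcs of a given DAG decomposition, so one wants both to be small.

Biedl, Fischmeister and Kumar~\cite{BFK} obtained width 3 and linear size for structured programs, and showed that width 2 is not always possible. Their upper bound also appears in Kumar's thesis~\cite{Kumar}. The paper~\cite{BFK} contains two proofs of it, and we know of no simpler ones. Both begin with dominators and a characterization of backward edges. The first analyzes a strategy for three cops by means of a longest-path distance function and then invokes the game characterization of DAG-width; it does not give linear size. The second edits the control-flow graph by deleting two classes of edges, re-routing a third and reversing a fourth. One then shows that the edited graph is acyclic and checks the axioms by cases. One axiom is checked in a rephrased form, whose equivalence to the original takes a separate induction. The lower bound again uses the game.

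\paragraph{Contribution}
We reprove the full result, including tightness and the linear-time algorithm, for the same class of programs. Thus \texttt{return} is allowed, and \texttt{break} and \texttt{continue} refer to the innermost loop. The simplification is to \emph{build the decomposition without looking at the edges of the graph}. We chain the statements of each loop in textual order, even if they lie in different branches of a conditional, and hang this chain from the exit of the loop. The outcome is a tree plus one sink, so acyclicity and linear size are immediate. The edges of the graph enter the proof only once, in Lemma~\ref{lem:edges}. For the lower bound, an extremal argument replaces the game. We work with the original definition of DAG-width and use no outside theorem.

Several ingredients come from~\cite{BFK}: the choice of bags, the idea of placing the exit of a loop before its entry, the analogue of Observation~\ref{obs:new}, and, up to inessential vertices, the extremal example. Our tree is the familiar first-child, next-sibling representation~\cite{Knuth} of the nesting of the program, with each loop represented by its exit. Undirected decompositions have been read off the syntax of a program before~\cite{Thorup,SPL,Kochekov}. Our lower bound adapts the standard proof that treewidth is at least the minimum degree.

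\paragraph{Outline}
Section~\ref{sec:prelims} gives the definitions. Section~\ref{sec:decompose} constructs and verifies the decomposition, Section~\ref{sec:lower} proves tightness, and Section~\ref{sec:conclusion} has closing remarks. The appendix treats two alternative conventions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Control-Flow Graphs}
\label{sec:cfg}

A \emph{structured program} is built from atomic statements, \texttt{break}, \texttt{continue} and \texttt{return} by sequencing, conditionals and loops. Its \emph{control-flow graph} $G=(V,E)$ has vertices for the statements and tests, and two further vertices $\vstart$ and $\vstop$. As in~\cite{BFK}, every loop $L$ has its own \emph{entry point} $L^{\entry}\in V$ and \emph{exit point} $L^{\exit}\in V$.

We order $V$ as in the program text, with $\vstart$ first, $\vstop$ last, $L^{\entry}$ at the beginning of $L$, and $L^{\exit}$ just after its end. (The increment of a \texttt{for} loop is placed after the body.) The word \emph{later} refers to this order. We use the following notation.
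\begin{itemize}
\item $\inside(L)$ is the interval from $L^{\entry}$ up to, but not including, $L^{\exit}$. Any two such intervals are nested or disjoint.
\item The whole program counts as an outermost loop $L_\phi$. It has no entry or exit point, and $\inside(L_\phi)=V\setminus\{\vstop\}$.
\item A vertex $v\neq\vstop$ \emph{belongs to} the innermost loop $L$ with $v\in\inside(L)$. So $L^{\entry}$ belongs to $L$, while $L^{\exit}$ belongs to the loop directly enclosing $L$.
\end{itemize}

The edges record where control can go next. No edge leaves $\vstop$. If $u$ belongs to $L$, then each edge $(u,v)$ is of one of the four kinds used in~\cite{Thorup,BFK}:
\begin{itemize}
\item \emph{out}: control moves on to the next statement or construct, into a branch, or past a branch. Then $v$ is a later vertex of $\inside(L)$.
\item \emph{entry}: $v=L^{\entry}$, after \texttt{continue} or at the end of an iteration.
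\item \emph{exit}: $v=L^{\exit}$, after \texttt{break} or a failed loop test.
\item \emph{stop}: $v=\vstop$, after \texttt{return} or at the end of the program.
\end{itemize}

\subsection{DAG-width}

For nodes $i,j$ of a directed acyclic graph (DAG) $D$, write $i\preceq j$ if $D$ has a directed path, possibly of length zero, from $i$ to $j$. A set $W\subseteq V$ \emph{guards} a set $U\subseteq V$ if every edge of $G$ that starts in $U$ ends in $U\cup W$.

\begin{definition}[DAG Decomposition~\cite{BDHKO}]
Let $D$ be a DAG with a \emph{bag} $X_i\subseteq V$ at each node $i$, and put $X_{\succeq j}=\bigcup_{j\preceq k}X_k$. The pair $(D,X)$ is a \emph{DAG decomposition} of $G$ if the following hold.
\begin{enumerate}
\item \emph{(Vertices covered)} Every vertex of $G$ lies in a bag.
\item \emph{(Connectivity)} If $i\preceq k\preceq j$, then $X_i\cap X_j\subseteq X_k$.
\item \emph{(Guarding)} For each arc $(i,j)$ of $D$, the set $X_i\cap X_j$ guards $X_{\succeq j}\setminus X_i$. For each source $j$ of $D$, the empty set guards $X_{\succeq j}$.
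\end{enumerate}
Its \emph{width} is $\max_i|X_i|$. The \emph{DAG-width} of $G$ is the least width of a DAG decomposition of $G$.
\end{definition}

\section{Computing the DAG Decomposition}
\label{sec:decompose}

Let $G=(V,E)$ be the control-flow graph of a structured program. The nodes of $D$ will be the vertices of $G$. Figure~\ref{fig:example} shows an example.

\begin{Algorithm}[One path per loop]
\label{alg:paths}
Set $X_{\vstop}=\{\vstop\}$. For each loop $L$, let $v_1,\dots,v_m$ be the vertices that belong to $L$, in textual order. Add to $D$ the path
\[
L^{\exit}\to v_1\to v_2\to\dots\to v_m\to\vstop ,
\]
and set $X_v=\{v,L^{\entry},L^{\exit}\}$ for $v=v_1,\dots,v_m$. For $L=L_\phi$, omit $L^{\entry}$ and $L^{\exit}$.
\end{Algorithm}

Here $v_1=L^{\entry}$, or $v_1=\vstart$ if $L=L_\phi$. Along the path of $L$, each of $L^{\exit}$ and $L^{\entry}$ is in the bag of its own node and stays in the bags until the path reaches $\vstop$. Hence a vertex can enter the bags only at its own node:

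\begin{observation}
\label{obs:new}
If $(i,j)$ is an arc of $D$, then $X_j\setminus X_i\subseteq\{j\}$. So a directed path that leads from a bag without $w$ to a bag with $w$ has an arc ending at the node $w$.
\end{observation}

\begin{lemma}
\label{lem:edges}
If $(u,v)$ is an edge of $G$, then $v\in X_{\succeq u}$.
\end{lemma}
\begin{proof}
Let $u$ belong to $L$. The bag $X_u$ contains $L^{\entry}$ and $L^{\exit}$, and the path of $L$ leads from $u$ to $\vstop$. It remains to show $u\preceq v$ for every $v\in\inside(L)$ later than $u$. We use induction on $v$, from last to first. If $v$ belongs to $L$, it follows $u$ on the path of $L$. Otherwise $v$ belongs to a loop $K$ nested in $L$. Then $K^{\exit}$ is a still later vertex of $\inside(L)$, and so $u\preceq K^{\exit}\preceq v$.\qed
\end{proof}

We can now check that $(D,X)$ is a DAG decomposition.
\begin{enumerate}
\item \textbf{$D$ is a DAG.} Each arc leads to a later vertex belonging to the same loop, to a more deeply nested loop, or to the sink $\vstop$.

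\item \textbf{Vertices covered.} We have $v\in X_v$ for all $v$.

\item \textbf{Connectivity.} Let $i\preceq k\preceq j$ and $w\in X_i\cap X_j$. By construction, $w\in X_i$ implies $w\preceq i$, and hence $w\preceq k$. If $w\notin X_k$, then Observation~\ref{obs:new} gives a path of positive length from $k$ to $w$, which closes a cycle. So $w\in X_k$.

\item \textbf{Guarding.} The only source is $\vstart$, and $X_{\succeq\vstart}=V$ needs no guard. Now take an arc $(i,j)$ of $D$ and an edge $(u,v)$ of $G$ with $u\in X_{\succeq j}\setminus X_i$. Some path begins with $(i,j)$ and ends at a bag containing $u$, so $j\preceq u$ by Observation~\ref{obs:new}. Lemma~\ref{lem:edges} gives $v\in X_{\succeq u}\subseteq X_{\succeq j}$. Thus either $v\in X_{\succeq j}\setminus X_i$, or $v\in X_i$ and then $v\in X_i\cap X_j$ by connectivity.
\end{enumerate}

Let $n=|V|$, and let $\ell<n/2$ be the number of loops other than $L_\phi$. The node $\vstop$ has $\ell+1$ incoming arcs, $\vstart$ has none, and every other node has exactly one. So $D-\vstop$ is a tree and $D$ has $n+\ell-1$ arcs. To run Algorithm~\ref{alg:paths}, scan the program once with a stack of open loops, appending each vertex to the list of the loop on top. This proves:

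\begin{theorem}
\label{thm:decomposition}
The control-flow graph of a structured program, if it has $n$ vertices, has a DAG decomposition of width at most $3$ with $n$ nodes and fewer than $3n/2$ arcs. The decomposition can be computed from the program in linear time.
\end{theorem}

Linear time also suffices if only the graph and its loop structure are given; see Appendix~\ref{app:input}.

\begin{figure}[t]
\begin{verbatim}
    while (h) {
      if (p) { while (q)  { if (r)  break; }  /* x  */ }
      else   { while (q') { if (r') break; }  /* x' */ }
    }  /* y */
\end{verbatim}
\[
\begin{array}{l|*{10}{@{\;\;}c}}
\text{vertex of }G\; & \vstart & h & p & q & r & x & q' & r' & x' & y\\ \hline
\text{successors} & h & p,y & q,q' & r,x & q,x & h & r',x' & q',x' & h & \vstop
\end{array}
\]
\[
\begin{array}{l@{\qquad}l}
\text{path of }D & \text{bags assigned}\\ \hline
\vstart\to y\to\vstop & \{\vstart\},\ \{y\}\\
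y\to h\to p\to x\to x'\to\vstop & \{h,y\},\ \{p,h,y\},\ \{x,h,y\},\ \{x',h,y\}\\
x\to q\to r\to\vstop & \{q,x\},\ \{r,q,x\}\\
x'\to q'\to r'\to\vstop & \{q',x'\},\ \{r',q',x'\}
\end{array}
\]
\caption{A program, its control-flow graph $G$, and the output of Algorithm~\ref{alg:paths}. The loops have entry points $h,q,q'$ and exit points $y,x,x'$.}
\label{fig:example}
\end{figure}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{lemma}
\label{lem:lower}
The control-flow graph in Figure~\ref{fig:example} has DAG-width at least $3$.
\end{lemma}
\begin{proof}
Let $C=\{p,q,r,q',r'\}$. From each $u\in C$ there are two directed paths to $C\setminus\{u\}$ that share only $u$. For $p$, take the edges to $q$ and $q'$. For $q$ or $r$, take the edge to the other of the two, and the path through $x$ and $h$ to $p$. The primed vertices are symmetric.

Consider any DAG decomposition. Add a node with an empty bag and with arcs to all sources; the guarding condition holds for the new arcs too. Among the arcs $(i,j)$ for which $X_j\setminus X_i$ contains a vertex $u\in C$, choose one with $j$ last in a topological order. Such arcs exist because $C$ is covered. No further vertex of $C$ enters the bags along a path from $j$, so $C\cap X_{\succeq j}\subseteq X_j$.

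By guarding, each of the two paths from $u$ either meets $X_i\cap X_j$, or stays in $X_{\succeq j}$ and therefore ends in $X_j$. In both cases it contains a vertex of $X_j$ other than $u$. Hence $|X_j|\geq 3$.\qed
\end{proof}

Giving separate vertices to the \texttt{break} statements, the loop tests or the ends of conditionals only lengthens these paths, so the lemma does not depend on such choices. Together with Theorem~\ref{thm:decomposition} we obtain:

\begin{theorem}
\label{thm:width}
The maximum DAG-width of a control-flow graph of a structured program is exactly $3$.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

A DAG decomposition of width at most 3 can be read off the text of a structured program, one path per loop. It depends only on the order of the statements and on where the loops begin and end. In particular, the proof uses nothing about an \emph{out} edge except that it ends at a later vertex inside the current loop. Theorem~\ref{thm:decomposition} therefore remains true if we allow forward \texttt{goto} statements that leave no loop, even ones that jump into the middle of a nested loop.

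\begin{thebibliography}{9}

\bibitem{BDHKO}
D.~Berwanger, A.~Dawar, P.~Hunter, S.~Kreutzer, and J.~Obdr\v{z}\'alek.
The DAG-width of directed graphs.
\emph{Journal of Combinatorial Theory, Series B}, 102(4):900--923, 2012.

\bibitem{BFK}
T.~Biedl, S.~Fischmeister, and N.~Kumar.
DAG-width of control flow graphs with applications to model checking.
arXiv:1503.00793, 2015.

\bibitem{SPL}
X.~Cai, A.~K. Goharshady, S.~Hitarth, and C.~K. Lam.
Series-parallel-loop decompositions of control-flow graphs.
arXiv:2602.07627, 2026.

\bibitem{FS}
J.~Fearnley and S.~Schewe.
Time and parallelizability results for parity games with bounded tree and DAG width.
\emph{Logical Methods in Computer Science}, 9(2:06):1--31, 2013.

\bibitem{Knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming}, volume~1, Section~2.3.2.
Addison-Wesley, third edition, 1997.

\bibitem{Kochekov}
K.~Kochekov.
\emph{Leveraging Graph Decompositions for Faster Program Analysis and Compiler Optimization}.
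PhD thesis, Hong Kong University of Science and Technology, 2026. arXiv:2612.12706.

\bibitem{Kumar}
N.~Kumar.
\emph{Graph-theoretic Properties of Control Flow Graphs and Applications}.
Thesis, University of Waterloo, 2015.

\bibitem{Obd}
J.~Obdr\v{z}\'alek.
Fast mu-calculus model checking when tree-width is bounded.
In \emph{CAV 2003}, volume 2725 of \emph{LNCS}, pages 80--92. Springer, 2003.

\bibitem{Thorup}
M.~Thorup.
All structured programs have small tree width and good register allocation.
\emph{Information and Computation}, 142(2):159--181, 1998.

\end{thebibliography}

\appendix

\section{Other Conventions}

Theorems~\ref{thm:decomposition} and~\ref{thm:width} do not depend on this appendix.

\subsection{Input without the Program Text}
\label{app:input}

Suppose that we are given the graph $G$ of a goto-free program, the entry and exit points, and the loop to which each vertex belongs. These are the data used by the algorithm in~\cite{BFK}. Delete the edges of kind \emph{entry}, and add an edge $(L^{\entry},L^{\exit})$ for each loop $L\neq L_\phi$. All edges now point forward in the unknown text, so there is a topological order, and we find one in linear time. Run Algorithm~\ref{alg:paths} with this order, always listing $L^{\entry}$ (or $\vstart$) first.

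Only the \emph{out} case of Lemma~\ref{lem:edges} needs a new argument. Let $(u,v)$ be such an edge, with $u$ belonging to $L$. If $v$ belongs to $L$, it follows $u$ on the path of $L$. Otherwise, as there are no gotos, $v=K^{\entry}$ for a loop $K$ nested directly in $L$. Then $u$, $v$ and $K^{\exit}$ appear in this sequence in the topological order, so $K^{\exit}$ follows $u$ on the path of $L$. Hence $u\preceq K^{\exit}\preceq v$.

\subsection{Loops without an Exit Point of Their Own}

One may prefer to let $L^{\exit}$ be whichever vertex receives control after $L$, and to let $\inside(L)$ consist of the vertices in the text of $L$. Each loop keeps its own entry point. If $M$ is the loop directly enclosing $L$, there are two cases.
\begin{itemize}
\item $L^{\exit}$ is a vertex of $\inside(M)$ after $L$, possibly the entry point of another loop. Put $t(L)=L^{\exit}$.
\item $L^{\exit}$ is $M^{\entry}$, $M^{\exit}$ or $\vstop$. Let $t(L)$ be the last vertex that belongs to $M$.
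\end{itemize}
In Algorithm~\ref{alg:paths}, start the path of $L$ at $t(L)$, and leave $\vstop$ out of all bags but its own.

The loop to which $t(L)$ belongs is closed later in the text than $L$, so $D$ is acyclic. Observation~\ref{obs:new} holds because $X_{t(L)}$ contains $L^{\exit}$ unless $L^{\exit}=\vstop$. Applied to a path from $\vstart$ to $i$, it shows that $w\in X_i$ still implies $w\preceq i$.

In the proof of Lemma~\ref{lem:edges}, every loop that is nested in $L$ and contains $v$ lies entirely after $u$. Hence $t(K)$ is $u$ or a later vertex of $\inside(L)$. Induction over the loops, from the last closed to the first, now gives $u\preceq t(K)\preceq v$. The rest of the verification is unchanged. We again obtain width at most 3, with $n$ nodes and $n+\ell-1<2n$ arcs.

\end{document}
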